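# A Short Proof of Synchronization via Event-triggered Diffusions, with a Corrected Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Han and Chen proposed two event-triggering rules, one relative and one exponentially decaying, for synchronizing identical systems on a connected undirected graph. We give a short proof of their theorem under their hypotheses: a QUAD condition, a semi-positive definite inner coupling, and sufficient coupling strength. One scalar linear inequality for the distance to the average state handles both rules. As printed, the relative threshold is too large by a factor $\sqrt2$, because each link is counted twice. We prove the theorem with the normalization that the original argument assumes, and a two-node counterexample shows that this constant cannot be increased in general. Under the exponential rule, solutions exist for all time and synchronize. Under the relative rule, every solution that exists for all time synchronizes.

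**Index Terms.** Synchronization, event-triggered diffusions, QUAD condition, continuous and discrete monitoring.

## I. Introduction

Diffusive coupling synchronizes identical systems when it dominates the expansion of the node dynamics [2], [3]. In an event-triggered network, each node freezes its coupling term and refreshes it only when the resulting error reaches a threshold. Lu, Han and Chen [1, Theorem 1] stated that synchronization survives under two such thresholds. Their synchronization results for discrete monitoring are consequences of that theorem.

The proof in [1], which is the only one we know, differentiates the link energy $V=x^\top(L\otimes P)x$. Since $V$ already contains the Laplacian $L$, both the coupling estimate and the error estimate involve $L^2$. The error is separated by Young's inequality with a free parameter. The two rules then need separate arguments and different values of that parameter, one of them found by maximization.

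We use instead the distance $D$ to the average state. The graph then enters only through the Rayleigh bounds for $L$: the lower bound controls the coupling, and the upper bound controls the triggering error. Both rules give
$$\dot D\le-(\beta-\beta')D+r\exp(-bt),$$
and one integration finishes the proof. The squared Laplacian, Young's inequality, the maximization and the division into cases all disappear.

The ingredients are known. Deviation from an average state was used for persistent coupling in [3], and [4] treated sampling error as a disturbance of a stable system. The closest arguments are those of [5], for integrators with decaying thresholds, and [6], for linear nodes with relative thresholds. Both work with the deviation from the average. Estimating a norm or seminorm, rather than its square, is customary in contraction theory [7], [8]. Thresholds that mix a relative and a decaying term appear, for example, in [9]. Our contribution is to show that these tools give the nonlinear theorem of [1] in a few lines, with the best general constant in its relative rule.

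That constant requires a correction. The proof in [1] uses the identity $\sum_i z_i^2=V$ for certain local disagreements $z_i$, whereas the printed definition of $z_i$ gives $2V$. We normalize $z_i$ so that the identity holds, and prove the theorem for the whole stated range $\beta'<\beta$. With the printed $z_i$, the statement is false for every ratio $\beta'/\beta>1/\sqrt2$. The exponential rule is unaffected.

Section II contains the proof and discusses inter-event intervals. Section III deduces the result for discrete monitoring. Section IV gives the counterexamples, and Section V concludes.

## II. Continuous-time Monitoring

The network of [1] consists of $m\ge2$ nodes with states $x^i\in\mathbb R^n$ obeying
$$\dot x^i(t)=f(x^i(t))-c\sum_{j=1}^mL_{ij}\Gamma\,[x^j(t_k^i)-x^i(t_k^i)],\qquad t_k^i\le t<t_{k+1}^i. \tag{1}$$
The map $f$ is continuous, $c>0$, and $\Gamma\in\mathbb R^{n\times n}$. The matrix $L$ is the Laplacian of a connected undirected graph, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. Node $i$ has event times $0=t_0^i<t_1^i<\cdots$, and $t_{k+1}^i=\infty$ if no further event occurs. A solution on $[0,\infty)$ *synchronizes* if $x^i(t)-x^j(t)\to0$ for all $i,j$.

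Let $P$ be symmetric positive definite with largest eigenvalue $p$. Write $\|\cdot\|$ for the Euclidean norm and $\|u\|_P^2=u^\top Pu$. The condition $f\in Quad(P,\alpha\Gamma,\beta)$ means
$$(u-v)^\top P\,[f(u)-f(v)-\alpha\Gamma(u-v)]\le-\beta\|u-v\|_P^2 \tag{2}$$
for all $u,v$. The hypotheses of [1, Theorem 1] are:

**(H)** $f\in Quad(P,\alpha\Gamma,\beta)$ with $\beta>0$; $c\lambda_2>\alpha$; and $u^\top P\Gamma u\ge0$ for all $u$.

The rows of $L$ sum to zero, so (1) can be written as
$$\dot x^i=f(x^i)-c\sum_jL_{ij}\Gamma x^j+ce_i,\qquad e_i(t)=\sum_jL_{ij}\Gamma\,[x^j(t)-x^j(t_k^i)]. \tag{3}$$
Define $z_i\ge0$ by
$$z_i^2=\frac12\sum_{j\ne i}(-L_{ij})\|x^j-x^i\|_P^2,\qquad\text{so that}\qquad \sum_iz_i^2=x^\top(L\otimes P)x=V. \tag{4}$$
Here $x$ stacks the $x^i$. The factor $\frac12$ is the one missing in [1].

Put $\kappa=\beta'/(c\sqrt{\lambda_mp})$. Under the two rules of [1], node $i$ keeps its coupling term for as long as, respectively,
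$$\|e_i(t)\|\le\kappa z_i(t) \tag{5}$$
or
$$\|e_i(t)\|\le a\exp(-bt) \tag{6}$$
remains true. It then triggers, which resets $e_i$ to zero. Either rule therefore maintains
$$\|e_i(t)\|\le\kappa z_i(t)+a\exp(-bt),\qquad i=1,\dots,m. \tag{7}$$

Our Lyapunov function is
$$D=\Big(\sum_i\|y^i\|_P^2\Big)^{1/2},\qquad y^i=x^i-\bar x,\qquad \bar x=\frac1m\sum_ix^i .$$
Since $\sum_iy^i=0$, every matrix $S$ with a nonnegative quadratic form satisfies the Rayleigh bounds
$$\lambda_2\,y^\top(I_m\otimes S)y\le y^\top(L\otimes S)y\le\lambda_m\,y^\top(I_m\otimes S)y. \tag{8}$$
Indeed, expand $y=\sum_{l\ge2}\phi_l\otimes w_l$ in orthonormal eigenvectors $\phi_l$ of $L$. The two forms become $\sum_l w_l^\top Sw_l$ and $\sum_l\lambda_lw_l^\top Sw_l$.

**Theorem 1.** *Assume (H). Let $0\le\beta'<\beta$, $a\ge0$ and $b>0$, and put $\gamma=\beta-\beta'$ and $r=ca\sqrt{mp}$. If a solution of (1) satisfies (7) on $[0,T)$, then on that interval*
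$$D(t)\le\exp(-\gamma t)\Big[D(0)+r\int_0^t\exp\big((\gamma-b)s\big)\,ds\Big]. \tag{9}$$
*In particular, under either rule (5) or rule (6), every solution on $[0,\infty)$ synchronizes exponentially.*

*Proof.* By (4) and the upper bound in (8), $\sum_iz_i^2=y^\top(L\otimes P)y\le\lambda_mD^2$. Hence (7) and the triangle inequality in $\mathbb R^m$ give
$$c\Big(\sum_i\|e_i\|_P^2\Big)^{1/2}\le c\sqrt p\,\big[\kappa\sqrt{\lambda_m}\,D+\sqrt m\,a\exp(-bt)\big]=\beta'D+r\exp(-bt).$$
Now differentiate $D^2/2$ along (3). Because $\sum_iy^i=0$, we may drop $\dot{\bar x}$ and insert $f(\bar x)$. Then (2), the lower bound in (8), and the Cauchy–Schwarz inequality give
$$\begin{aligned}
D\dot D&=\sum_i(y^i)^\top P[f(x^i)-f(\bar x)]-c\,y^\top(L\otimes P\Gamma)y+c\sum_i(y^i)^\top Pe_i\\
&\le-\beta D^2-(c\lambda_2-\alpha)\sum_i(y^i)^\top P\Gamma y^i+D\,[\beta'D+r\exp(-bt)].
\end{aligned} \tag{10}$$
This holds almost everywhere, since $D$ is locally Lipschitz. The middle term is nonpositive by (H), so
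$$\dot D\le-\gamma D+r\exp(-bt)$$
almost everywhere. This includes times at which $D=0$, since $D$ has a minimum there and its derivative, if it exists, vanishes. Multiplying by $\exp(\gamma t)$ and integrating gives (9). ∎

**Remark 1.** No decay exponent of [1] is lost, because $V\le\lambda_mD^2$. Under (5), take $a=0$ to get $V=O(\exp[-2(\beta-\beta')t])$. Under (6), take $\beta'=0$ to get $V=O(\exp[-2\min(b,\beta)t])$, with an extra factor $t^2$ if $b=\beta$.

**Remark 2.** As in [1], condition (2) need only hold on a set containing the node states. That set need not contain $\bar x$. With $g(u)=f(u)-\alpha\Gamma u$, the estimate used in (10) also follows from
$$\sum_i(y^i)^\top Pg(x^i)=\frac1m\sum_{i<j}(x^i-x^j)^\top P[g(x^i)-g(x^j)]\le-\beta D^2 .$$

The proof of [1, Theorem 1] takes for granted that the solution exists for all time. Under (5) this is a real assumption, as Section IV-B shows. Under (6) it is automatic, by the case $\beta'=0$ of the next result.

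**Theorem 2.** *Under the hypotheses of Theorem 1, let $a>0$, and let each node keep its coupling term for as long as its inequality in (7) remains true.*

1. *For every initial state, the solution exists on $[0,\infty)$, has finitely many events in each bounded interval, and synchronizes.*
2. *If also $f$ is globally Lipschitz and $b<\gamma$, all inter-event intervals have a common positive lower bound, which may depend on the initial state.*

*Proof.* 1) Between events, a solution exists locally because $f$ is continuous. Each event resets an error to zero while its threshold is positive, so the solution can be built event by event on a maximal interval $[0,T)$.

Suppose $T<\infty$. By (9), $D$ is bounded, and hence so are the frozen coupling terms. Taking $v=0$ in (2) gives $u^\top Pf(u)\le K(1+\|u\|_P^2)$ for some $K$. Thus $\frac{d}{dt}\log(1+\|x^i\|_P^2)$ is bounded above. It follows that $x$, and then $\dot x$, are bounded on $[0,T)$.

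Consequently $\|e_i(t)\|\le M(t-t_k^i)$ for some $M>0$. An event requires $\|e_i\|$ to reach at least $a\exp(-bT)$, so the events of each node are at least $a\exp(-bT)/M$ apart. There are therefore finitely many events, and $x$ has a limit at $T$. The solution extends beyond $T$, a contradiction. Synchronization follows from Theorem 1.

2) For $b<\gamma$, (9) and (7) show that $D$ and all $e_i$ are $O(\exp(-bt))$. By (3) and the Lipschitz condition, so are all $\dot x^j-\dot x^i$. Hence $\|\dot e_i(t)\|\le M'\exp(-bt)$ between events, for some $M'>0$. Integrating over a finite inter-event interval gives
$$a\exp(-bt_{k+1}^i)\le\frac{M'}{b}\big[\exp(-bt_k^i)-\exp(-bt_{k+1}^i)\big].$$
Therefore $t_{k+1}^i-t_k^i\ge b^{-1}\log(1+ab/M')$. ∎

## III. Discrete-time Monitoring

Theorem 1 uses only inequality (7), regardless of how the event times are chosen. It therefore also covers nodes that predict their next event from sampled data.

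As in [1, Sec. III], suppose that node $i$ has bounds $\rho_{ij},\varrho_{ij}\ge0$ for each neighbor $j$ such that, on $[t_k^i,t_{k+1}^i)$,
$$\begin{aligned}
\big\|[x^j(t)-x^j(t_k^i)]-[x^i(t)-x^i(t_k^i)]\big\|&\le\rho_{ij}(t),\\
\|x^j(t)-x^i(t)\|_P&\ge\varrho_{ij}(t).
\end{aligned} \tag{11}$$

**Theorem 3.** *Assume (H), and let $0\le\beta'<\beta$, $a\ge0$ and $b>0$. Suppose that a solution on $[0,\infty)$ satisfies (11), and that its events are scheduled so that, for all $i$ and $t$,*
$$\|\Gamma\|\sum_{j\ne i}(-L_{ij})\rho_{ij}(t)\le\kappa\Big[\frac12\sum_{j\ne i}(-L_{ij})\varrho_{ij}^2(t)\Big]^{1/2}+a\exp(-bt). \tag{12}$$
*Then (9) holds and the solution synchronizes exponentially.*

*Proof.* The left side of (12) is at least $\|e_i(t)\|$, and the square root is at most $z_i(t)$. Thus (7) holds. ∎

The case $\beta'=0$ gives [1, Theorem 4]. The case $a=0$ gives [1, Theorem 3], with the normalization (4) and with the square root that is omitted in its printed rule.

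## IV. Examples

### A. The relative threshold cannot be enlarged

Fix any $\theta>1$. We construct a system satisfying (H) for which rule (5), with $\beta'=\theta\beta$, has a solution on $[0,\infty)$ that does not synchronize.

Choose $\beta\in(1/\theta,1)$, so that $\beta'>1$. Then choose $\varepsilon>0$ with
$$(1+2\varepsilon^2)\sqrt{1+\varepsilon^2}<\beta'. \tag{13}$$
Take two linked nodes in $\mathbb R^2$, with $c=\frac12$, $P=I_2$, $\alpha=\beta$, $f(u)=Au$, and
$$A=\begin{bmatrix}-1-\varepsilon^2&\varepsilon\\-\varepsilon&0\end{bmatrix},\qquad \Gamma=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$
The symmetric part of $A-\alpha\Gamma$ is $\operatorname{diag}(-1-\varepsilon^2,-\beta)$, and $c\lambda_2=1>\alpha$. So (H) holds.

Let $d=x^1-x^2=(d_1,d_2)^\top$. Here $\kappa=\sqrt2\beta'$ and $z_i=\|d\|/\sqrt2$. Until the first event after time zero, we have $\dot d=Ad-\Gamma d(0)$, and at both nodes (5) reads
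$$|d_2(t)-d_2(0)|\le\beta'\|d(t)\|.$$
Consider
$$d(t)=\begin{bmatrix}\varepsilon\\1+\varepsilon^2\end{bmatrix}-(1+2\varepsilon^2)\exp(-t)\begin{bmatrix}1/\varepsilon\\1\end{bmatrix}.$$
This solves the equation, because $A$ maps the first vector to $(0,-\varepsilon^2)^\top=\Gamma d(0)$ and the second to its negative.

Along this solution $d_2-\varepsilon d_1\equiv1$, so $\|d(t)\|\ge(1+\varepsilon^2)^{-1/2}$. By (13),
$$|d_2(t)-d_2(0)|<1+2\varepsilon^2<\beta'\|d(t)\|\qquad\text{for all }t\ge0 .$$
Neither node ever triggers again, and $d(t)$ converges to a nonzero vector.

The rule printed in [1], with parameter $\tilde\beta$, is exactly (5) with $\beta'=\sqrt2\tilde\beta$. It is therefore valid for $\tilde\beta/\beta<1/\sqrt2$ by Theorem 1, and it can fail for every ratio above $1/\sqrt2$. For instance, take $\beta=0.9$, $\tilde\beta=0.8$ and $\varepsilon=0.1$. The difference $d$ then moves from $(-10.1,-0.01)^\top$ to the limit $(0.1,1.01)^\top$ without an event.

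**Remark 3.** If $P\Gamma$ is symmetric, rule (5) also synchronizes every solution on $[0,\infty)$ at the endpoint $\beta'=\beta$. In this case $\Gamma$ is self-adjoint and nonnegative for the $P$-inner product. Let $\Pi$ be the $P$-orthogonal projection onto its range. Then $u^\top P\Gamma u\ge\mu\|\Pi u\|_P^2$ for some $\mu>0$, and $\Pi e_i=e_i$. Writing $\sum_i\|\Pi y^i\|_P^2=s^2D^2$ with $s\in[0,1]$, the computation (10) gives
$$\dot D\le-\big[\beta(1-s)+(c\lambda_2-\alpha)\mu s^2\big]D.$$
The bracket has a positive minimum on $[0,1]$. Thus, over all systems satisfying (H) with $P\Gamma$ symmetric, the printed rule guarantees synchronization of solutions on $[0,\infty)$ exactly when $\tilde\beta/\beta\le1/\sqrt2$.

### B. The relative rule need not produce a solution

Take the path $1-2-3$, with $n=1$, $f=0$, $P=\Gamma=c=1$ and $\alpha=\beta=\frac12$. Then $\lambda_2=1$ and $\lambda_3=3$, so (H) holds and $\kappa<1$ for all $\beta'<\beta$.

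Start from $x(0)=(0,0,1)^\top$. Before the first positive event time, $x^1=0$ and $x^2=t$. Hence $|e_1|=t$ while $z_1=t/\sqrt2$. Inequality (5) fails for all small $t>0$, with either normalization of $z_1$, so no strictly increasing event sequence obeys it. Existence under (5) must therefore be assumed. The difficulty caused by a vanishing local threshold was pointed out for a related consensus rule in [10]. By Theorem 2, any $a>0$ in (7) removes it.

## V. Conclusion

Under (H), both triggering rules of [1] lead to one linear differential inequality for the distance to the average state. This proves the synchronization theorem and its discrete-monitoring consequences, once the double counting of links in the relative threshold is corrected. The corrected constant cannot be increased in general. Existence for all time is automatic when the continuously monitored threshold has a positive exponential term, and it remains an assumption for the purely relative rule.
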